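# A sharp threshold for reference priors based on proper scoring rules

Claude

*Autonomous unpublished manuscript*

## Abstract

When the likelihood is intractable or not robust, a calibrated proper scoring rule can replace it in the Bayes formula. Giummolè, Mameli, Ruli and Ventura derived reference priors for the resulting posterior by expanding the expected $\alpha$-divergence at a fixed smooth prior and maximizing the expansion. For $|\alpha|<1$ they found the Godambe prior, the square root of the determinant of the Godambe information. For $\alpha=-1$ they found a prior that involves the likelihood.

We maximize the expected divergence itself, over all priors on a compact set, and find a phase transition. There is a critical exponent $\beta^*\in(0,1]$ such that maximizing priors converge to the Godambe prior if $-\beta^*<\alpha<1$, and do not if $\alpha<-\beta^*$. We give a variational formula for $\beta^*$ and prove that $\beta^*<1$ unless the calibrated score satisfies a third Bartlett identity. An asymptotically negligible truncation of the score restores convergence for all $|\alpha|<1$. For $\alpha=-1$ we replace the earlier formula, which is incorrect in general, by an equation that needs no likelihood derivatives and is solvable in every dimension.

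## 1 Introduction

Proper scoring rules give consistent estimators in models whose likelihood is hard to compute or sensitive to outliers (Dawid *et al.*, 2016). Giummolè *et al.* (2019) combined them with the curvature adjustment of Chandler and Bate (2007) and Ribatet *et al.* (2012), and called the result the SR-posterior distribution. Following Bernardo (1979), they chose the prior to maximize an expected divergence from the posterior. Their main result (Theorem 4.1 of the arXiv version) selects $\pi_G\propto|G|^{1/2}$ under every $\alpha$-divergence with $|\alpha|<1$, where $G$ is the Godambe information. It also gives a differential equation for $\alpha=-1$. Nakagawa and Hashimoto (2021) applied this theory to robust estimation.

In that theorem the prior is fixed and smooth while the sample size grows. The same holds for the likelihood-based results of Clarke and Sun (1997), Ghosh *et al.* (2011), Liu *et al.* (2014) and Van Biesbroeck (2023). A stronger justification is to maximize over all priors at each sample size and then take the limit. For the likelihood and the Kullback–Leibler divergence this leads to the Jeffreys prior (Clarke and Barron, 1994; Scholl, 1998). Those proofs use the minimax structure of mutual information, which is unavailable for an SR-posterior.

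Our first aim is to find the values of $\alpha$ for which $\pi_G$ has this stronger justification. The answer depends on the scoring rule through a large deviation exponent $\beta^*$, which expansions at a fixed prior do not detect. Calibration repairs the second Bartlett identity, but $\beta^*=1$ also requires a third one. This identity fails for the Hyvärinen score in the von Mises model and for every Tsallis score in the normal scale model. We also describe the maximizing priors beyond the threshold and show how to remove the threshold.

Our second aim is to treat $\alpha=-1$ for fixed priors. Giummolè *et al.* (2019) remark that their solution is usable only when the likelihood is available. We show that the criterion in fact involves only moments of the derivatives of the score.

Section 2 lists the assumptions. Section 3 studies the critical exponent and Section 4 the reference priors. Section 5 contains examples and Section 6 some open points. All proofs are in the Appendix.

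## 2 Scoring rules and regularity conditions

Let $X_1,\dots,X_n$ be independent with law $P_\theta$, where $\theta$ lies in an open set $\Theta\subseteq\mathbb R^d$. Let $S(x;\theta)$ be a proper scoring rule with gradient $s(x;\theta)$, and put $S_n(t)=\sum_iS(X_i;t)$. Define
$$K=E_\theta\nabla^2S(X;\theta),\qquad J=E_\theta(ss^T),\qquad G=KJ^{-1}K .$$
We write $|G|$ for the determinant and $\|z\|_\Gamma^2=z^T\Gamma z$.

Fix compact convex sets $\Omega\subset\operatorname{int}\Omega_1$ and $\Omega_1\subseteq\Omega_2\subset\Theta$, where $\Omega$ has nonempty interior. A *prior* is any Borel probability measure on $\Omega$. The estimator $\tilde\theta$ is a measurable minimizer of $S_n$ on $\Omega_1$. The calibration is a continuously differentiable matrix function $C$ on $\Omega_1$ with $C^TKC=G$. We require
$$t^*_u=u+C(u)(t-u)\in\Omega_2\qquad(u\in\Omega_1,\ t\in\Omega).$$
The following two conditions are assumed throughout.

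**(A1)** $S(x;\cdot)$ is of class $C^3$. Its derivatives of orders one to three are bounded on $\Omega_2$ by $M(x)$, and $\sup_{\theta\in\Omega_1}E_\theta e^{a_0M}<\infty$ for some $a_0>0$.

**(A2)** $K$ and $J$ are continuous and positive definite on $\Omega_1$. For some $c_0>0$, $E_\theta\{S(X;t)-S(X;\theta)\}\ge c_0\|t-\theta\|^2$ for all $\theta\in\Omega_1$ and $t\in\Omega_2$.

The last inequality is a quantitative form of strict propriety. A third condition is used only where stated.

**(A3)** (A1) holds for every $a_0>0$, and the Kullback–Leibler divergence $\mathrm{KL}(P_u\|P_\theta)$ is bounded for $u,\theta\in\Omega_1$.

## 3 The critical exponent of the SR-posterior distribution

We evaluate the calibration at $\tilde\theta$, so that it depends on the data alone. Put
$$\Lambda_n(t)=S_n(t^*_{\tilde\theta})-S_n(\tilde\theta),\qquad W_n(t)=\Lambda_n(t)-\min_\Omega\Lambda_n .$$
The SR-posterior is
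$$\pi_{SR}(dt\mid x)\propto e^{-W_n(t)}\,\pi(dt).\tag{1}$$
Its *critical exponent* $\beta^*$ is defined by
$$\psi(\beta)=\limsup_{n\to\infty}\frac1n\log\sup_{\theta\in\Omega}E_\theta e^{\beta W_n(\theta)},\qquad \beta^*=\sup\{\beta\ge0:\psi(\beta)=0\}.\tag{2}$$

Two more objects are needed to describe $\beta^*$. Fix $t_0\in\Omega$. For a law $Q$ with $\mathrm{KL}(Q\|P_\theta)<\infty$, put $f_Q(t)=E_Q\{S(X;t)-S(X;t_0)\}$, which is finite by (A1). For a minimizer $u$ of $f_Q$ on $\Omega_1$, let
$$\Delta_\theta(Q,u)=f_Q(\theta^*_u)-\min_{t\in\Omega}f_Q(t^*_u),\qquad \psi_\theta(\beta)=\sup_{Q,u}\{\beta\Delta_\theta(Q,u)-\mathrm{KL}(Q\|P_\theta)\}.\tag{3}$$

Next, let $S''$ and $S'''$ be the derivatives of $S(X;\cdot)$ at $\theta$, viewed as multilinear forms. For $v\in\mathbb R^d$ put $h=-J^{-1}Kv$, $z=Cv$ and $\xi=h^Ts$, and define the cubic form
$$\begin{aligned}\mathcal B_\theta(v)={}&\tfrac16E_\theta\xi^3+E_\theta\big\{\xi\,(S''[h,v]+\tfrac12S''[z,z])\big\}+z^TK(\partial_vC)v\\&+E_\theta\big\{\tfrac12S'''[v,v,h]+\tfrac12S'''[v,z,z]-\tfrac16S'''[z,z,z]\big\}.\end{aligned}\tag{4}$$

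**Theorem 3.1.**

(a) $0<\beta^*\le1$.

(b) *If $\mathcal B_\theta$ is not identically zero at some interior point $\theta$ of $\Omega$, then $\beta^*<1$.*

(c) *If $C$ is the identity matrix throughout, then $\beta^*$ is the supremum of the $\beta$ such that $E_\theta e^{\beta\{S(X;\theta)-S(X;t)\}}\le1$ for all $\theta,t\in\Omega$.*

(d) *Under (A3), for every $\beta>0$ and every nonempty $A\subseteq\Omega$,*
$$\frac1n\log\sup_{\theta\in A}E_\theta e^{\beta W_n(\theta)}\to\sup_{\theta\in A}\psi_\theta(\beta)<\infty .$$
*Consequently*
$$\beta^*=\inf\left\{\frac{\mathrm{KL}(Q\|P_\theta)}{\Delta_\theta(Q,u)}:\ \theta\in\Omega,\ \Delta_\theta(Q,u)>0\right\}.\tag{5}$$

The inequality in (c) is the central condition of van Erven *et al.* (2015). It gives $\beta^*=1$ for the logarithmic score. When $d=1$, put $\rho=C^2=K/J$ and let primes denote derivatives in $\theta$. Then $\mathcal B_\theta=0$ reads
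$$\rho^3E_\theta s^3-3\rho^2E_\theta(ss')+C^3E_\theta s''=3K\rho'.\tag{6}$$
For the logarithmic score this is the usual third Bartlett identity.

## 4 Reference priors maximizing $\alpha$-divergences

For $\alpha<1$, $\alpha\ne0$, put
$$r_n(\pi)=\frac{\int e^{-(1-\alpha)W_n}d\pi}{\big(\int e^{-W_n}d\pi\big)^{1-\alpha}},\qquad R_n(\pi)=\int E_\theta\,r_n(\pi)\,\pi(d\theta).\tag{7}$$
The expected $\alpha$-divergence between $\pi$ and (1) is $T_n(\pi)=\{1-R_n(\pi)\}/\{\alpha(1-\alpha)\}$. We use the increasing transformation
$$I_n(\pi)=-\alpha^{-1}\log R_n(\pi).$$
For $\alpha=0$, $I_n=T_n$ is the expected Kullback–Leibler divergence.

Let $I_n^*$ be the supremum of $I_n$ over all priors. A sequence of priors is *maximizing* if $I_n^*-I_n(\pi_n)\to0$. Exact maximizers of a finite $T_n$ are a special case. Put
$$V=\int_\Omega|G|^{1/2}d\theta,\qquad \pi_G=\frac{|G|^{1/2}}V,\qquad k_\alpha=\frac{(2\pi)^{d\alpha/2}}{(1-\alpha)^{d/2}},\qquad L_n=\frac d2\log n+\log V-\frac{\log k_\alpha}\alpha ,$$
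with $L_n$ defined by continuity at $\alpha=0$. Finally, $D_\gamma(P\|Q)=(\gamma-1)^{-1}\log\int p^\gamma q^{1-\gamma}$ is the Rényi divergence, with $D_1=\mathrm{KL}$.

**Theorem 4.1.**

(a) *If $|\alpha|<1$ and $\pi$ has a continuous positive density on $\Omega$, then $I_n(\pi)=L_n-D_{1+\alpha}(\pi\|\pi_G)+o(1)$.*

(b) *Let $-\beta^*<\alpha<1$. Then $I_n^*=L_n+e_\alpha+o(1)$, where $e_\alpha\in[0,\infty)$ depends only on $\alpha$ and $d$, and $e_\alpha=0$ for $\alpha\le0$. If $\pi_n\to\pi$ weakly, then*
$$\limsup_n\{I_n(\pi_n)-L_n\}\le e_\alpha-D_{1+\alpha}(\pi\|\pi_G).\tag{8}$$
*Every maximizing sequence converges weakly to $\pi_G$.*

(c) *Let $\alpha<-\beta^*$. Then $\limsup_nI_n^*/n>0$, whereas $I_n(\pi_n)=o(n)$ whenever $\pi_n$ converges weakly to a prior with support $\Omega$. Hence no maximizing sequence converges to $\pi_G$.*

(d) *Assume (A3) and let $\alpha=-\beta$ with $\beta^*<\beta<1$. Then $I_n^*/n\to\psi(\beta)/\beta$. Every maximizing sequence satisfies $\pi_n(A)\to0$ for each Borel set $A$ with $\sup_{\theta\in A}\psi_\theta(\beta)<\psi(\beta)$.*

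(e) *If $W_n$ is replaced by $\min(W_n,\sqrt n)$ in (1) and (7), then (a) and (b) hold for all $|\alpha|<1$.*

Part (a) is a rigorous version of the result of Giummolè *et al.* (2019) for $|\alpha|<1$. Parts (b) and (c) show that maximization and the limit in $n$ can be interchanged above $-\beta^*$, and not below it. Below the threshold, a prior gains by giving exponentially small mass to a region that the score wrongly selects too often.

By (d), if $\psi_\theta(\beta)$ has a single well separated maximum in $\theta$, the maximizing priors converge to a point mass there. The truncation in (e) prevents this. For a fixed prior as in (a), it changes the posterior by only $O_p(n^{d/2}e^{-\sqrt n})$ in total variation.

### 4.1 The $\chi^2$-divergence

If $\beta^*<1$, the value $\alpha=-1$ lies beyond the threshold, so we compare fixed priors. Subscripts on $S$ denote derivatives in $\theta$, and repeated indices are summed. The entries of $K^{-1}$ and $G^{-1}$ are $K^{ij}$ and $G^{ij}$. With $B_{ijk}=E_\theta S_{ijk}$ and $N_{ij,k}=E_\theta(S_{ij}S_k)$, put
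$$a^i=G^{ij}C_{rj}B_{rst}K^{st},$$
$$b^i=K^{ij}\big\{(N_{jk,l}-\tfrac12N_{kl,j})K^{kl}-\tfrac12B_{jkl}G^{kl}\big\}+\tfrac12G^{ij}\big\{B_{jkl}K^{kl}+\partial_j\log(|G|/|K|)\big\}.$$
Define the vector $\omega$ and the functional $\mathcal E$ by
$$G^{ij}\omega_j=\tfrac52|G|^{-1/2}\partial_j(|G|^{1/2}G^{ij})+\tfrac32a^i-2b^i,\qquad \mathcal E(\pi)=\int_\Omega\|\nabla\log\pi-\omega\|^2_{G^{-1}}|G|^{1/2}d\theta.\tag{9}$$

**Theorem 4.2.** *Let $\alpha=-1$. Suppose that (A1) extends to the fourth derivatives and that $K,J,C,B,N$ are smooth in $\theta$. If $\pi_0$ and $\pi_1$ are smooth positive densities on $\Omega$ that are proportional near $\partial\Omega$, then*
$$T_n(\pi_1)-T_n(\pi_0)=\frac1{8n}\Big(\frac n{4\pi}\Big)^{d/2}\{\mathcal E(\pi_0)-\mathcal E(\pi_1)+o(1)\}.\tag{10}$$
*No such $\pi_1$ improves on $\pi_0$ at this order if and only if*
$$\partial_i\big\{|G|^{1/2}G^{ij}(\partial_j\log\pi_0-\omega_j)\big\}=0\quad\text{in }\operatorname{int}\Omega.\tag{11}$$
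*In that case every such $\pi_1\ne\pi_0$ is strictly worse. Equation (11) has smooth positive solutions for every $d$.*

The theorem does not vary the prior near the boundary, so (11) determines $\log\pi_0$ only up to functions harmonic for the metric $G$. When $\omega$ is a gradient, the solution $\nabla\log\pi_0=\omega$ has $\mathcal E=0$. For the logarithmic score with $d=1$ one gets $\omega=(2B-G')/(4G)$, the prior of Ghosh *et al.* (2011).

## 5 Examples

### 5.1 Hyvärinen scoring rule for the von Mises distribution

Let $p(x\mid\theta)\propto e^{\theta\cos x}$ on the circle, with $\theta\in\mathbb R$. The score is $S=\frac12\theta^2\sin^2x-\theta\cos x$, and (A1)–(A3) hold. Here $s''=0$ and, up to $O(\theta^3)$,
$$K=\tfrac12-\tfrac1{16}\theta^2,\qquad J=\tfrac12+\tfrac3{16}\theta^2,\qquad E_\theta s^3=0,\qquad E_\theta(ss')=\tfrac14\theta .$$
To first order, the two sides of (6) are $-3\theta/4$ and $-3\theta/2$. Both are analytic, so they agree on no interval. Thus $\beta^*<1$ for every $\Omega$, and the Godambe prior is not the limit of maximizers on the nonempty range $-1<\alpha<-\beta^*$.

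### 5.2 Tsallis scoring rule for the normal scale model

Let $X\sim N(0,\sigma^2)$ and $S=(\gamma-1)\int p_\sigma^\gamma-\gamma p_\sigma(x)^{\gamma-1}$, with $\gamma>1$. Conditions (A1)–(A3) hold on any intervals for which all $t_u^*$ are positive. By scaling, each term in (6) is a multiple of $\sigma^{-3}$, except $C^3E_\sigma s''$, which is a multiple of $\sigma^{-3+(\gamma-1)/2}$. We have
$$E_1S(X;\sigma)=(2\pi\sigma^2)^{-(\gamma-1)/2}\big[(\gamma-1)\gamma^{-1/2}-\gamma\{1+(\gamma-1)/\sigma^2\}^{-1/2}\big].$$
Three differentiations at $\sigma=1$ give
$$E_1s''=-\frac{\gamma-1}{\gamma^{5/2}(2\pi)^{(\gamma-1)/2}}\{2\gamma^2(\gamma-1)^2+7\gamma^2-12\gamma+15\}<0 .$$
So (6) holds for at most one $\sigma$, and $\beta^*<1$ for every $\gamma>1$.

### 5.3 Quadratic scoring rule for a mean

Let $X$ have mean $\theta$ and variance one, and take $S=(x-\theta)^2/2$. Then $K=J=G=C=1$.

For Laplace errors, $E_\theta e^{z(X-\theta)}=(1-z^2/2)^{-1}$ when $z^2<2$. If $\Omega$ has length $l$, Theorem 3.1(c) shows that $\beta^*$ is the positive root of
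$$1-\beta^2l^2/2=e^{-\beta l^2/2}.$$
For instance, $\beta^*\approx0.588$ when $l=2$. As $l$ varies, the threshold takes every value in $(0,1)$.

In every model of this subsection $\omega=0$, so (11) says that $\log\pi_0$ is affine. The formula of Giummolè *et al.* (2019) gives instead $(\log\pi)'=(E_\theta\ell'''+2I')/I^2$, where $\ell$ is the log-likelihood of one observation and $I$ is the Fisher information. (Their matrix $\Sigma$ is $1/I$ here.) Take
$$P_\theta(X=\pm2)=(1\pm\theta)^2/8,\qquad P_\theta(X=0)=(3-\theta^2)/4,\qquad|\theta|<1 .$$
Then $I=3/(3-\theta^2)$ and $E_\theta\ell'''=-2\theta+O(\theta^3)$, so their formula gives $(\log\pi)'=-2\theta/3+O(\theta^3)$. This is not constant, and by Theorem 4.2 their prior can be improved.

## 6 Conclusions

The Godambe prior is the limit of the divergence-maximizing priors for $-\beta^*<\alpha<1$, and is not for $\alpha<-\beta^*$. For standard scoring rules the threshold falls strictly inside the range $|\alpha|<1$, and a mild truncation moves it back to the edge. We have not settled the value $\alpha=-\beta^*$ itself, and we have not treated $\alpha\ge1$ or noncompact parameter sets.

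## Appendix

### Preliminary estimates

The letter $c$ denotes positive constants that may change from line to line and do not depend on $n$, $\theta$ or a varying prior. Put $\bar M=n^{-1}\sum_iM(X_i)$. The function $W_n$ is $cn\bar M$-Lipschitz with minimum zero. By Jensen's inequality, $E_\theta e^{\lambda\bar M}\le e^{c\lambda}$ for $0\le\lambda\le a_0n$. Hence, if $U\le U'+\lambda_n\bar M$ with $0\le\lambda_n=o(n)$, and $0<\beta<\beta'$, Hölder's inequality gives for large $n$
$$\beta^{-1}\log E_\theta e^{\beta U}\le\beta'^{-1}\log E_\theta e^{\beta'U'}+c\lambda_n.\tag{12}$$

For $\theta\in\Omega$ let $Z=-n^{-1/2}K(\theta)^{-1}\nabla S_n(\theta)$. It has mean zero and covariance $G(\theta)^{-1}$. Let $\Lambda_n^+$ and $W_n^+$ be the maxima of $\Lambda_n$ and $W_n$ over $\{t\in\Omega:\|t-\theta\|\le n^{-1/2}\}$.

**Lemma 1.** *For each small $\epsilon>0$ there are events $\mathcal A_n$, depending on $\theta\in\Omega$, such that $\sup_\theta P_\theta(\mathcal A_n^c)$ decays exponentially and the following holds on $\mathcal A_n$. We have $\bar M\le c$, $\|Z\|\le\epsilon\sqrt n$, $\|\sqrt n(\tilde\theta-\theta)-Z\|\le\epsilon\|Z\|$ and, for all $t\in\Omega$,*
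$$\Lambda_n(t)\ge\frac nc\|t-\tilde\theta\|^2,\qquad\Big|\Lambda_n(t)-\frac n2\|t-\tilde\theta\|^2_{G(\theta)}\Big|\le(\epsilon+c\|t-\tilde\theta\|)\,n\|t-\tilde\theta\|^2.\tag{13}$$
*Here $c$ does not depend on $\epsilon$. If $0<p<1$, $k\ge0$ and $\epsilon$ is small enough, then*
$$\limsup_n\sup_\theta E_\theta\big(e^{p\Lambda_n^++k\|Z\|};\mathcal A_n\big)<\infty.\tag{14}$$

*Proof.* Let $\mathcal A_n$ be the event that each of $\bar M$, $n^{-1}\nabla S_n(\theta)$, $n^{-1}\nabla^2S_n(\theta)$ and $n^{-1}\{S_n(t)-S_n(\theta)\}$, $t\in\Omega_2$, is within $\eta$ of its mean. Here $\eta$ is small in terms of $\epsilon$. Bernstein's inequality and a finite net of $\Omega_2$ give the probability bound.

On $\mathcal A_n$, (A2) gives $c_0\|\tilde\theta-\theta\|^2\le\eta$. So $\tilde\theta$ is interior to $\Omega_1$ and $\nabla S_n(\tilde\theta)=0$. Expanding this equation at $\theta$ gives the claim on $\sqrt n(\tilde\theta-\theta)$. Expanding $S_n$ at $\tilde\theta$ and using $C^TKC=G$ gives the second part of (13).

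The second part implies the first when $\|t-\tilde\theta\|$ is below a fixed small radius. For the remaining $t$, $\|t^*_{\tilde\theta}-\theta\|$ is bounded away from zero, and
$$\Lambda_n(t)\ge S_n(t^*_{\tilde\theta})-S_n(\theta)\ge n(c_0\|t^*_{\tilde\theta}-\theta\|^2-\eta)\ge n/c .$$

For large $n$, on $\mathcal A_n$ we have $\Lambda_n^+\le\frac12(1+c\epsilon)\|Z\|_G^2+c_\epsilon$. For a unit vector $e$, the cumulant generating function of $e^TG^{1/2}K^{-1}s$ is at most $\lambda^2/2+c|\lambda|^3$ near zero. Chernoff's bound over a finite net of directions therefore gives
$$P_\theta(\|Z\|_G\ge x)\le c_\epsilon e^{-(1-c\epsilon)x^2/2}\qquad(0\le x\le c\epsilon\sqrt n).$$
Integrating proves (14). ∎

On $\mathcal A_n$ we have $W_n\le\Lambda_n$. Also $W_n^+\le W_n(\theta)+c\sqrt n\bar M$, so (12) gives $\sup_\theta E_\theta e^{\beta'W_n^+}=e^{o(n)}$ for every $\beta'<\beta^*$. By Hölder's inequality and (14), for $0<\beta<\min(\beta^*,1)$,
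$$\sup_\theta E_\theta(e^{\beta W_n^+};\mathcal A_n^c)\to0,\qquad\sup_\theta E_\theta e^{\beta W_n^+}=O(1).\tag{15}$$
Finally, let $\mathcal N$ be a $1/n$-net of $\Omega$ with at most $cn^d$ points. Then
$$W_n(\theta)\le\max_{t\in\mathcal N}\{W_n(\theta)-W_n(t)\}+c\bar M.\tag{16}$$

### Proof of Theorem 3.1

*Positivity of $\beta^*$.* Fix $\epsilon$ so that (14) holds with $p=1/2$. Since $W_n\le cn\bar M$, the Cauchy–Schwarz inequality gives $E_\theta(e^{\beta W_n(\theta)};\mathcal A_n^c)\le e^{c\beta n}P_\theta(\mathcal A_n^c)^{1/2}$ for small $\beta$. This tends to zero uniformly if $\beta$ is small enough, and then $\psi(\beta)=0$.

*A lower bound.* Suppose that $\mathrm{KL}(Q\|P_\theta)<\infty$ and that $f_Q$ has a unique minimizer $u$ on $\Omega_1$. Under $Q$, the uniform law of large numbers gives $\tilde\theta\to u$ and $W_n(\theta)/n\to\Delta_\theta(Q,u)$ almost surely. By Jensen's inequality, $\log E_\theta e^{\beta W_n(\theta)}\ge\beta E_QW_n(\theta)-n\mathrm{KL}(Q\|P_\theta)$. Fatou's lemma yields
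$$\liminf_nn^{-1}\log E_\theta e^{\beta W_n(\theta)}\ge\beta\Delta_\theta(Q,u)-\mathrm{KL}(Q\|P_\theta).\tag{17}$$

*Parts (a) and (b).* Take $\theta\in\operatorname{int}\Omega$ and $dQ\propto e^\xi dP_\theta$, with $\xi$ as in (4) and $v$ small. Then
$$\mathrm{KL}(Q\|P_\theta)=\tfrac12v^TGv+\tfrac13E_\theta\xi^3+O(\|v\|^4).$$
As $v\to0$, $f_Q\to f_{P_\theta}$ in $C^3(\Omega_2)$. So $f_Q$ has a unique minimizer $u$, which tends to $\theta$. Moreover,
$$\nabla f_Q(\theta)=-Kv+\tfrac12E_\theta(\xi^2s)+O(\|v\|^3),\qquad\nabla^2f_Q(\theta)=K+E_\theta(\xi S'')+O(\|v\|^2).$$
Solving $\nabla f_Q(u)=0$ gives $u=\theta+v+v_2+o(\|v\|^2)$, where
$$-Kv_2=\tfrac12E_\theta(\xi^2s)+E_\theta(\xi S'')v+\tfrac12E_\theta S'''[v,v,\cdot\,].$$
It follows that
$$u-\theta_u^*=z+Cv_2+(\partial_vC)v+o(\|v\|^2),\qquad\nabla^2f_Q(u)=K+E_\theta(\xi S'')+E_\theta S'''[v,\cdot,\cdot]+o(\|v\|).$$
Expand $f_Q$ at $u$ and use $z^TKCv_2=-h^TKv_2$. Since $u\in\Omega$ and $u_u^*=u$, we get
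$$\Delta_\theta(Q,u)\ge f_Q(\theta^*_u)-f_Q(u)=\mathrm{KL}(Q\|P_\theta)+\mathcal B_\theta(v)+o(\|v\|^3).$$
By (17), $\beta^*\le\mathrm{KL}(Q\|P_\theta)/\Delta_\theta(Q,u)$. Letting $v\to0$ gives $\beta^*\le1$. A nonzero cubic form is positive along some ray, and for small $v$ on that ray the ratio is below one.

*Part (c).* Here $W_n(\theta)-W_n(t)=S_n(\theta)-S_n(t)$. If the inequality in (c) fails for some pair, then $\psi(\beta)>0$ because $W_n(t)\ge0$. If it holds at $\beta'$, then (16) and (12) give $\psi(\beta)=0$ for all $\beta<\beta'$.

*Part (d).* For a pair $(Q,u)$ as in (3), put $Q_\eta=(1-\eta)Q+\eta P_u$. By (A2), $u$ is the unique minimizer of $f_{Q_\eta}$. By convexity and (A3), $\mathrm{KL}(Q_\eta\|P_\theta)\le\mathrm{KL}(Q\|P_\theta)+c\eta$. Applying (17) and letting $\eta\to0$ gives the lower bound. Finiteness follows from $W_n\le cn\bar M$ and (A3).

For the upper bound, (A3) lets us choose $m$ with $E_\theta(e^{\beta W_n(\theta)};\bar M>m)\le1$ for all $n$ and $\theta$. When $\bar M\le m$, the function $f_n=\{S_n-S_n(t_0)\}/n$ is $m$-Lipschitz on $\Omega_2$ and vanishes at $t_0$. Partition the compact set of such functions into finitely many Borel classes of uniform diameter at most $\eta$.

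Let $\mathcal C$ be the event that $\bar M\le m$ and $f_n$ lies in a given class, and suppose $P_\theta(\mathcal C)>0$. Following Csiszár (1984), let $Q$ be the law of $X_1$ given $\mathcal C$. Relative entropy with respect to a product measure is superadditive, so
$$P_\theta(\mathcal C)\le e^{-n\mathrm{KL}(Q\|P_\theta)}.$$
Also $f_Q=E_\theta(f_n\mid\mathcal C)$ is within $\eta$ of $f_n$ on $\mathcal C$.

Fix a sample in $\mathcal C$, put $Q'=(1-\sqrt\eta)Q+\sqrt\eta P_{\tilde\theta}$, and let $u$ minimize $f_{Q'}$. Then
$$0\ge f_{Q'}(u)-f_{Q'}(\tilde\theta)\ge-2\eta+c_0\sqrt\eta\,\|u-\tilde\theta\|^2 .$$
Thus $\|u-\tilde\theta\|\le c\eta^{1/4}$, and so $W_n(\theta)/n\le\Delta_\theta(Q',u)+c_m\eta^{1/4}$. Since $\mathrm{KL}(Q'\|P_\theta)\le\mathrm{KL}(Q\|P_\theta)+c\sqrt\eta$, on all of $\mathcal C$ we have
$$\beta W_n(\theta)/n\le\psi_\theta(\beta)+\mathrm{KL}(Q\|P_\theta)+c_m\eta^{1/4}.$$
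Hence $E_\theta(e^{\beta W_n(\theta)};\mathcal C)\le\exp[n\{\psi_\theta(\beta)+c_m\eta^{1/4}\}]$. Sum over the classes, note that $\psi_\theta\ge0$, and let $n\to\infty$ and then $\eta\to0$. Formula (5) follows from (2) and (3). ∎

### Proof of Theorem 4.1

We use the following facts from van Erven and Harremoës (2014, Theorems 3, 5, 8 and 21). For $\gamma>0$, $D_\gamma$ is nondecreasing in $\gamma$, tends to $D_1$ as $\gamma\uparrow1$, and vanishes only for equal arguments. Along increasing $\sigma$-fields, the divergences of the restrictions converge to the divergence on the generated $\sigma$-field.

The quantity $I_n(\pi)$ is the Rényi divergence of order $1-\alpha$ between two joint laws of the data and $t$, in which $t$ is drawn from the posterior and from the prior respectively. It is therefore nonnegative and nonincreasing in $\alpha$.

For a prior $\pi$ put
$$q(\theta)=\pi\{t:\|t-\theta\|\le n^{-1/2}\},\qquad w(\theta)=n^{-d/2}+\int e^{-\sqrt n\|t-\theta\|}\pi(dt).$$
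Call $\theta$ *$\tau$-regular* if $w(\theta)\le\tau q(\theta)$, and let $\mathcal I_\tau$ be the set of the other points.

The measure $q^{-1}d\pi$ gives mass at most one to each cube of diameter $n^{-1/2}$. Hence $\int q^{-1}d\pi\le cn^{d/2}$, and $\int e^{-\sqrt n\|t-\theta\|}q(t)^{-1}\pi(dt)\le c$ for every $\theta$. Fubini's theorem gives $\int(w/q)\,d\pi\le c$. Using also $w(t)\le e^{\sqrt n\|t-\theta\|}w(\theta)$, we obtain
$$\pi(\mathcal I_\tau)\le\frac c\tau,\qquad\int_{\mathcal I_\tau}e^{-2\sqrt n\|t-\theta\|}\pi(dt)\le\frac{c\,w(\theta)}\tau.\tag{18}$$

For $\alpha=-\beta<0$, the inequality $W_n\ge0$ gives
$$r_n(\pi)\le\Big(\int e^{-W_n}d\pi\Big)^{-\beta}\le q(\theta)^{-\beta}e^{\beta W_n^+}.\tag{19}$$
If also $\beta<1$, Hölder's inequality gives, for every Borel set $A$,
$$\int_AE_\theta r_n(\pi)\,\pi(d\theta)\le cn^{d\beta/2}\pi(A)^{1-\beta}\sup_{\theta\in A}E_\theta e^{\beta W_n^+}.\tag{20}$$

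At regular points we compare the problem with a Gaussian one. Let $r_n^\Gamma$ be defined as $r_n$ in (7), with $W_n(t)$ replaced by $\frac n2\|t-Y\|_\Gamma^2$, where $Y\sim N(\theta,(n\Gamma)^{-1})$. We apply the formulas in (7) to finite measures as well.

**Lemma 2.** *Let $-\beta^*<\alpha<1$, $\alpha\ne0$. Given $\tau,\epsilon>0$ there is $m$ such that*
$$\left|\frac{E_\theta r_n(\pi)}{E\,r_n^\Gamma(\pi|_A)}-1\right|\le\epsilon$$
*whenever $n\ge m$, $\theta$ is $\tau$-regular for $\pi$, $\|\Gamma-G(\theta)\|\le1/m$, and $A$ contains all points of $\Omega$ within $m/\sqrt n$ of $\theta$.*

*Proof.* Otherwise take counterexamples with $m\to\infty$ and $\theta\to\theta_0$. Write $q=q(\theta)$ and $G_0=G(\theta_0)$. The image of $\pi/q$ under $t\mapsto h=\sqrt n(t-\theta)$ gives mass one to the closed unit ball, and it integrates $e^{-\|h\|}$ to at most $\tau$. Along a subsequence it converges vaguely to a nonzero measure $\mu$ with $\int e^{-\|h\|}d\mu\le\tau$. The image of $\pi|_A/q$ has the same limit.

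By Lyapunov's theorem, $Z$ converges in law to $Z_0\sim N(0,G_0^{-1})$. By Lemma 1, $\Lambda_n(\theta+h/\sqrt n)-\frac12\|h-Z\|^2_{G_0}\to0$ in probability, uniformly for bounded $h$. By (13), on $\mathcal A_n$ we have $e^{-p\Lambda_n}\le c_pe^{4\|Z\|-2\|h\|}$ for each $p>0$. This makes the region of large $\|h\|$ uniformly negligible. We may use $\Lambda_n$ in place of $W_n$ in (7), so $q^{-\alpha}r_n(\pi)$ converges in law to the positive variable
$$\int e^{-(1-\alpha)\|h-Z_0\|^2_{G_0}/2}\mu(dh)\Big/\Big\{\int e^{-\|h-Z_0\|^2_{G_0}/2}\mu(dh)\Big\}^{1-\alpha}.\tag{21}$$

On $\mathcal A_n$, (19) and (13) give
$$q^{-\alpha}r_n\le e^{|\alpha|\Lambda_n^+}\quad(\alpha<0),\qquad q^{-\alpha}r_n\le c\tau e^{(1-\alpha)\Lambda_n^++4\|Z\|}\quad(\alpha>0).$$
These bounds are uniformly integrable by (14). The complement of $\mathcal A_n$ contributes $o(1)$ to the mean. For $\alpha<0$ this follows from (19) and (15). For $\alpha>0$ it follows from $r_n\le1$ and $q\ge n^{-d/2}/\tau$.

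So $q^{-\alpha}E_\theta r_n(\pi)$ tends to the finite positive mean of (21). The same argument, with no exceptional event, gives the same limit for $q^{-\alpha}Er_n^\Gamma(\pi|_A)$. This is a contradiction. ∎

Let $\phi_\sigma$ be the centred normal density whose covariance is $\sigma$ times the identity, and write $\phi=\phi_1$. Then $\int\phi^{1-\alpha}=k_\alpha$. If $\mu$ is the image of $\pi|_A$ under $t\mapsto\sqrt n\,\Gamma^{1/2}t$, we have
$$\int_AE\,r_n^\Gamma(\pi|_A)\,\pi(d\theta)=F(\mu),\qquad\text{where }F(\mu)=\int(\mu*\phi^{1-\alpha})(\mu*\phi)^\alpha dy.\tag{22}$$

The first part of the next lemma is a positive-definiteness argument in the style of Delsarte (1973). The second uses the subdivision method familiar from quantization and short-range energies (Graf and Luschgy, 2000; Hardin *et al.*, 2020).

**Lemma 3.** *Let $A$ be compact and let $\mu$ have mass $p>0$ and support in $\lambda A$. As $\lambda\to\infty$, the following bounds hold uniformly in $\mu$.*

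(i) *If $-1<\alpha<0$, then $F(\mu)\le k_\alpha p^{1+\alpha}[\lambda^d\{\operatorname{vol}A+o(1)\}]^{-\alpha}$.*

(ii) *If $0<\alpha<1$, then $F(\mu)\ge\kappa\,p^{1+\alpha}[\lambda^d\{\operatorname{vol}A+o(1)\}]^{-\alpha}$. Here $\kappa\in(0,k_\alpha]$ is the limit as $l\to\infty$ of $\kappa_l=l^{d\alpha}\inf F$, the infimum being over probability measures on $[0,l]^d$.*

*Proof.* (i) Put $\beta=-\alpha$, $\sigma=1/(1+\beta)$, $v=\mu*\phi_\sigma$, $u=\mu*\phi=v*\phi_{1-\sigma}$ and $f=v/u$. By Hölder's inequality,
$$F(\mu)=k_\alpha\int v^{1-\beta}f^\beta\le k_\alpha p^{1-\beta}\Big(\int f\Big)^\beta .$$
Comparing the two kernels gives $f(y)\le c\exp\{-\beta\operatorname{dist}(y,\lambda A)^2/2\}$. Let $g=f*\phi_{(1-\sigma)/2}$. From $2/\{u(y)u(z)\}\le u(y)^{-2}+u(z)^{-2}$ and symmetry,
$$\int g^2=\iint f(y)f(z)\phi_{1-\sigma}(y-z)\,dy\,dz\le\int\frac{v\,(v*\phi_{1-\sigma})}{u^2}=\int f .$$
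Let $H$ be the $\sqrt\lambda$-neighbourhood of $\lambda A$. The Gaussian bound on $f$ gives $\int_Hg=\int f-o(1)$. Integrating $2g\le1+g^2$ over $H$ now gives $\int f\le\operatorname{vol}H+o(1)=\lambda^d\{\operatorname{vol}A+o(1)\}$.

(ii) For $\alpha>0$ the functional $F$ is superadditive and homogeneous of degree $1+\alpha$. The uniform law shows that $\kappa_l\le k_\alpha$. Lower bounds for the kernels on the unit cube show that $\kappa_1>0$. Put $\kappa=\sup_l\kappa_l$.

For fixed $l$, the set $\lambda A$ meets $m\le(\lambda/l)^d\{\operatorname{vol}A+o(1)\}$ cubes of a grid of side $l$. If their masses are $p_i$, then
$$F(\mu)\ge\kappa_ll^{-d\alpha}\sum_ip_i^{1+\alpha}\ge\kappa_l\,p^{1+\alpha}(ml^d)^{-\alpha}.$$
Since $l$ is arbitrary, the bound follows. Applied to the unit cube, it shows that $\kappa_l\to\kappa$. ∎

*Part (a).* Since $\Omega$ is convex, $q(\theta)\asymp n^{-d/2}$ uniformly, and all points are $\tau$-regular for one fixed $\tau$. For $\alpha=-\beta<0$, apply (19) around the minimizer of $W_n$ to get $r_n\le cn^{d\beta/2}e^{c\sqrt n\bar M}$. Thus $\mathcal A_n^c$ is negligible without (15), and the proof of Lemma 2 applies for all $0<|\alpha|<1$.

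At an interior point $\theta$, the measure $\mu$ in (21) is a multiple of Lebesgue measure. This gives $n^{d\alpha/2}E_\theta r_n\to k_\alpha\pi(\theta)^\alpha|G(\theta)|^{-\alpha/2}$, and the left side is bounded uniformly in $\theta$. Integration proves (a) for $\alpha\ne0$. Monotonicity in $\alpha$ gives the case $\alpha=0$.

*Part (b): notation.* Let $\pi_n\to\pi$ weakly, possibly along a subsequence. Use nested dyadic grids, translated so that all their hyperplanes are $\pi$-null. A grid divides $\Omega$ into cells $A_j$. Let $\Gamma_j$ be a value of $G$ on $A_j$, let $\Phi_j(t)=\sqrt n\,\Gamma_j^{1/2}t$, and let $\mu_j$ be the image of $\pi_n|_{A_j}$ under $\Phi_j$.

Given $\tau$ and $\epsilon$, take $m$ from Lemma 2. Take the grid so fine that $\|G-\Gamma_j\|\le1/m$ on $A_j$ and $|\Gamma_j|^{1/2}\operatorname{vol}A_j\le(1+\epsilon)V\pi_G(A_j)$. Call a point *good* if it is $\tau$-regular for $\pi_n$ and farther than $m/\sqrt n$ from the hyperplanes. By (18) and weak convergence, the other points have mass at most $c/\tau+o(1)$.

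*The case $\alpha\le0$.* Let $\alpha<0$. Use Lemma 2, (22) and Lemma 3(i) at the good points, and (20) with (15) elsewhere. This gives
$$\limsup_nn^{d\alpha/2}R_n(\pi_n)\le(1+\epsilon)^2k_\alpha V^{-\alpha}\sum_j\pi(A_j)^{1+\alpha}\pi_G(A_j)^{-\alpha}+c\tau^{-1-\alpha}.$$
Under refinement the sum tends to $\exp\{\alpha D_{1+\alpha}(\pi\|\pi_G)\}$. Letting $\epsilon\to0$ and $\tau\to\infty$ proves (8) with $e_\alpha=0$. Monotonicity and $\alpha\uparrow0$ extend it to $\alpha=0$. By (a), $I_n^*\ge I_n(\pi_G)=L_n+o(1)$.

*The case $\alpha>0$: proof of (8).* Put $e_\alpha=\alpha^{-1}\log(k_\alpha/\kappa)$. Fix $\tau'$ and $\epsilon$; the number $\tau>\tau'$ is chosen below. Split $\mu_j=\nu_j+\sigma_j$, where $\nu_j$ comes from the good points. Let $\nu_j'$ be the part of $\mu_j$ that comes from $\tau'$-regular points farther than $n^{-1/4}$ from the hyperplanes. The $\nu_j'$ have total mass at least $1-c/\tau'-o(1)$.

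Write $U_\mu=\phi^{1-\alpha}*(\mu*\phi)^\alpha$. We have
$$(\nu_j*\phi)(\mu_j*\phi)^{\alpha-1}\ge(\mu_j*\phi)^\alpha-(\sigma_j*\phi)^\alpha\ge0 .$$
Lemma 2 and $\mu_j\ge\nu'_j$ therefore give
$$\frac{R_n(\pi_n)}{1-\epsilon}\ge\sum_j\int(\nu_j*\phi)(\mu_j*\phi)^{\alpha-1}(\mu_j*\phi^{1-\alpha})\,dy\ge\sum_j\int(U_{\mu_j}-U_{\sigma_j})\,d\nu_j'.$$

Let $h=\Phi_j(\theta)$, where $\theta$ is one of the points defining $\nu'_j$. The measure $\mu_j$ has mass at least $q(\theta)$ within a bounded distance of $h$, so $U_{\mu_j}(h)\ge q(\theta)^\alpha/c$. On the other hand,
$$\phi\{y-\Phi_j(t)\}\le c\,e^{c\|y-h\|}e^{-2\sqrt n\|t-\theta\|}.$$
Points within $m/\sqrt n$ of the hyperplanes are eventually at distance at least $n^{-1/4}/2$ from $\theta$. Together with (18), this gives
$$U_{\sigma_j}(h)\le c[\{1/\tau+o(1)\}w(\theta)]^\alpha\le c\{\tau'/\tau+o(1)\}^\alpha q(\theta)^\alpha .$$
The constants do not depend on the grid. We can thus choose $\tau$ so that $U_{\sigma_j}(h)\le\epsilon U_{\mu_j}(h)$ for large $n$. Since $U_{\mu_j}\ge U_{\nu'_j}$, it follows that $R_n(\pi_n)\ge(1-\epsilon)^2\sum_jF(\nu_j')$.

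Apply Lemma 3(ii). Then use Hölder's inequality to merge the cells lying in each cell $H$ of a fixed coarser grid. The result is
$$\liminf_nn^{d\alpha/2}R_n(\pi_n)\ge(1-\epsilon)^2\kappa\sum_H\frac{\{\pi(H)-c/\tau'\}_+^{1+\alpha}}{\{(1+\epsilon)V\pi_G(H)+\epsilon\}^\alpha}.$$
Let $\epsilon\to0$ and $\tau'\to\infty$, and then refine the coarser grid. This proves (8).

*The case $\alpha>0$: attainment.* The functional $F$ is weakly continuous on probability measures on a cube. So for large $l$ there is a finitely supported probability measure $\mu$ on $[0,l]^d$ with $F(\mu)\le(\kappa+\epsilon)l^{-d\alpha}$.

Consider any $k$ translates of $\mu$ by distinct points of $(l+\sqrt l)\mathbb Z^d$. By subadditivity of $x\mapsto x^\alpha$, the value of $F$ at their sum is at most $kF(\mu)$ plus cross terms. A pair of cubes at distance $x$ contributes at most $ce^{-x^2/c}$. For large $l$ the value is therefore at most
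$$k\{F(\mu)+ce^{-l/c}\}\le k(\kappa+2\epsilon)l^{-d\alpha}.$$

For each cell $A_j$ that is a whole cube, keep those lattice translates whose preimage under $\Phi_j$ lies in $A_j$, farther than $n^{-1/4}$ from its boundary. The total number kept is
$$m_n\sim n^{d/2}(l+\sqrt l)^{-d}\sum_j|\Gamma_j|^{1/2}\operatorname{vol}A_j .$$
Let $\pi_n$ be the equal mixture of these preimages. Then $w\le c/m_n$, and each atom has mass at least $p_0/m_n$, where $p_0$ is the smallest atom of $\mu$. So all atoms are $\tau$-regular, with $\tau$ independent of the grid. For a fine enough grid, Lemma 2 and (22) give
$$R_n(\pi_n)\le(1+\epsilon)(\kappa+2\epsilon)(m_nl^d)^{-\alpha}.$$
Refine the grid, then let $l\to\infty$ and $\epsilon\to0$. We obtain $\limsup_nn^{d\alpha/2}\inf_\pi R_n(\pi)\le\kappa V^{-\alpha}$, that is, $I_n^*\ge L_n+e_\alpha-o(1)$.

*End of part (b).* The set of priors is weakly compact, and (8) holds along subsequences. Hence $I_n^*=L_n+e_\alpha+o(1)$ in both cases. Every limit point $\pi$ of a maximizing sequence then has $D_{1+\alpha}(\pi\|\pi_G)=0$, so $\pi=\pi_G$.

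*Part (c).* Put $\beta=-\alpha$ and $R_n^*=e^{\beta I_n^*}\ge1$. For $t\ne\theta$ and $x\ge0$, take the prior with mass $p=e^{-x}/2$ at $t$ and the rest at $\theta$. When $W_n(\theta)-W_n(t)\ge x$, the posterior mass of $t$ is at least $1/3$, so $r_n\ge3^{-1-\beta}p^{-\beta}$. Hence
$$P_\theta\{W_n(\theta)-W_n(t)\ge x\}\le cR_n^*e^{-\beta x}.$$
For $\beta'<\beta$ this gives $E_\theta e^{\beta'\{W_n(\theta)-W_n(t)\}}\le cR_n^*$. By (16) and (12), for $0<\beta''<\beta'$,
$$\frac1{\beta''}\log\sup_\theta E_\theta e^{\beta''W_n(\theta)}\le\frac1{\beta'}\log R_n^*+O(\log n).\tag{23}$$
Taking $\beta''>\beta^*$ shows that $\limsup_nI_n^*/n>0$.

Suppose now that $\pi_n$ converges to a prior with support $\Omega$. For each $\eta>0$ and large $n$, every ball of radius $\eta$ centred in $\Omega$ has $\pi_n$-mass at least some $c_\eta>0$. Using the ball around the minimizer of $W_n$ in (19) gives $r_n\le c_\eta^{-\beta}e^{c\eta n\bar M}$. Thus $\limsup_nI_n(\pi_n)/n\le c\eta$ for all small $\eta$.

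*Part (d).* For each nonempty $A$, the function $\beta\mapsto\sup_{\theta\in A}\psi_\theta(\beta)$ is finite and convex, hence continuous on $(0,\infty)$. By (20), (12) and Theorem 3.1(d), uniformly in $\pi$,
$$\int_AE_\theta r_n(\pi)\,\pi(d\theta)\le\exp\Big\{n\sup_{\theta\in A}\psi_\theta(\beta)+o(n)\Big\}.\tag{24}$$
Taking $A=\Omega$ and using (23) gives $n^{-1}\log R_n^*\to\psi(\beta)>0$.

Let $\pi_n$ be maximizing, so that $R_n(\pi_n)/R_n^*\to1$, and let $A$ be as in the statement. Split $A$ into at most $cn^{d/2}$ pieces of diameter at most $n^{-1/2}$. Let $H$ be the union of the pieces of mass at least $n^{-d}$. Then $\pi_n(A\setminus H)\to0$.

On $H$, the density of the posterior with respect to $\pi_n$ is at most $n^de^{c\sqrt n\bar M}$. Deleting $H$ can only decrease the denominator in (7). Therefore, with the convention $r_n(0)=0$,
$$r_n(\pi_n)\le(n^de^{c\sqrt n\bar M})^\beta+r_n(\pi_n|_{\Omega\setminus H}).$$
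Use this bound for $\theta\notin A$, and (24) for $\theta\in A$. Since $R_n$ is homogeneous of degree $1-\beta$,
$$R_n(\pi_n)\le o(R_n^*)+\{1-\pi_n(H)\}^{1-\beta}R_n^*.$$
Hence $\pi_n(H)\to0$.

*Part (e).* For the truncated function, (19) and (20) remain valid. Also (15) holds for every $\beta<1$, because $e^{\beta\sqrt n}P_\theta(\mathcal A_n^c)\to0$ uniformly. On $\mathcal A_n$, the new posterior weight is proportional to a function lying between $e^{-\Lambda_n}$ and $e^{-\Lambda_n}+e^{-\sqrt n}$. At regular points $e^{-p\sqrt n}/q\to0$ for every $p>0$. So the limit (21) and the integrable bounds in Lemma 2 are unchanged. The proof of (b) used $\beta^*$ only through (15), so the proofs of (a) and (b) apply for all $|\alpha|<1$. ∎

### Proof of Theorem 4.2

Here $T_n=(R_n-1)/2$, and $R_n$ is unchanged when the prior is multiplied by a constant. We may therefore assume that $\pi_0=\pi_1$ within distance $2\eta$ of $\partial\Omega$. Below, $\pi$ stands for either density.

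Let $\mathcal A_n'$ be the part of $\mathcal A_n$ on which the sample means of $S_i$, $S_{ij}$ and $S_{ijk}$ at $\theta$ are within $\epsilon_n=n^{-1/2}\log n$ of their expectations. By Bernstein's inequality, its complement has probability smaller than every power of $n$. Using a ball of radius $1/n$ in (19) gives $r_n(\pi)\le cn^de^{c\bar M}$, so this complement is negligible.

Suppose first that $\theta$ is within $\eta$ of $\partial\Omega$. By (13), on $\mathcal A_n'$ the integrals $\int e^{-k\Lambda_n}d\pi$, $k=1,2$, are at least $e^{-c\log^2n}$. They differ between the two priors by at most $ce^{-n/c}$. Such $\theta$ contribute a negligible amount to (10).

For the other $\theta$, let $\tilde H=\nabla^2\Lambda_n(\tilde\theta)/n$. On $\mathcal A_n'$ we have $\tilde H=G+O(\epsilon_n)$, the first four derivatives of $\Lambda_n/n$ are bounded, and (13) controls the tails. Laplace's method therefore gives, uniformly,
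$$\int_\Omega e^{-k\Lambda_n}dt=\Big(\frac{2\pi}{kn}\Big)^{d/2}|\tilde H|^{-1/2}\{1+O(n^{-1})\}.$$
Under the density proportional to $e^{-k\Lambda_n}$, the vector $t-\tilde\theta$ has mean $-a/(2kn)+O(\epsilon_n^3)$, second moment $G^{-1}/(kn)+O(\epsilon_n^3)$ and third absolute moment $O(\epsilon_n^3)$. The expression for $a$ uses $CG^{-1}C^T=K^{-1}$.

Put $\delta=\tilde\theta-\theta$, $y_i=\partial_i\log\pi(\theta)$ and $y_{ij}=\partial_jy_i$. Let $r_n^0$ be the value of $r_n$ at Lebesgue measure on $\Omega$. Expanding $\pi$ at $\tilde\theta$ gives
$$\pi(\theta)r_n(\pi)=r_n^0\,\frac{\pi(\theta)}{\pi(\tilde\theta)}\Big[1-\frac3{4n}\{G^{ij}(y_{ij}+y_iy_j)-a^iy_i\}+O(\epsilon_n^3)\Big],$$
where
$$r_n^0=\Big(\frac n{4\pi}\Big)^{d/2}|\tilde H|^{1/2}\{1+O(n^{-1})\},\qquad\frac{\pi(\theta)}{\pi(\tilde\theta)}=1-y_i\delta^i+\tfrac12(y_iy_j-y_{ij})\delta^i\delta^j+O(\epsilon_n^3).$$

Let bars denote sample means at $\theta$, and put $e_{jk}=\bar S_{jk}-K_{jk}$. The estimating equation and the identity $|C|^2=|G|/|K|$ give
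$$\delta^i=-K^{ij}\bar S_j+K^{ij}e_{jk}K^{kl}\bar S_l-\tfrac12K^{ij}B_{jkl}\delta^k\delta^l+O(\epsilon_n^3),$$
$$(|\tilde H|/|G|)^{1/2}=1+\tfrac12\delta^j\partial_j\log(|G|/|K|)+\tfrac12K^{kl}(e_{kl}+B_{jkl}\delta^j)+O(\epsilon_n^2).$$
Now $E_\theta\bar S_j=0$, $nE_\theta(e_{jk}\bar S_l)=N_{jk,l}$ and $nE_\theta(\delta^i\delta^j;\mathcal A_n')\to G^{ij}$. Hence
$$nE_\theta(|\tilde H|^{1/2}\delta^i;\mathcal A'_n)\to|G|^{1/2}b^i .$$
Combining these expansions, uniformly in $\theta$,
$$E_\theta\{\pi(\theta)r_n(\pi)-r_n^0;\mathcal A_n'\}=\frac{|G|^{1/2}}n\Big(\frac n{4\pi}\Big)^{d/2}\Big\{-\tfrac14G^{ij}y_iy_j-\tfrac54G^{ij}y_{ij}+(\tfrac34a^i-b^i)y_i+o(1)\Big\}.$$

Subtract the expressions for the two priors, so that $r_n^0$ cancels, and integrate over $\theta$. The term in $y_{ij}$ can be integrated by parts with no boundary contribution. Completing the square then gives (10), with $\omega$ as in (9).

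For smooth $h$ that is constant near $\partial\Omega$,
$$\mathcal E(\pi_0e^h)-\mathcal E(\pi_0)=\int_\Omega\big\{2(\nabla\log\pi_0-\omega)^TG^{-1}\nabla h+\|\nabla h\|^2_{G^{-1}}\big\}|G|^{1/2}d\theta .$$
This is nonnegative for all such $h$ exactly when the linear term always vanishes, which is (11). It is then positive unless $h$ is constant.

Finally, (11) is a linear uniformly elliptic equation for $\log\pi_0$, with smooth coefficients and no term of order zero. Take a smooth domain that contains $\Omega$ and has closure in $\operatorname{int}\Omega_1$. The Dirichlet problem with zero boundary values has a smooth solution there (Gilbarg and Trudinger, 2001, Theorems 6.14 and 6.17). Its exponential, restricted to $\Omega$ and normalized, is the required prior. ∎
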